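# Shrinkage under Misspecified Dependence: Nonparametric Baum–Welch Dominates the Compound Oracle from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of normal means can be estimated by fitting a hidden Markov model with kernel emission densities and applying Tweedie's formula within each state. Existing theory for this method needs the model to be correct and the iteration to start near the truth. We show that it needs neither in order to improve on shrinkage under independence. At every regular fixed point of the population iteration, and for every mean vector, the risk equals that of the best coordinatewise rule minus the mean squared distance between the two rules. For a smoothed Baum–Welch algorithm with an arbitrary starting point, we prove the corresponding finite-sample inequality, with a polynomially small remainder. With added noise, the result extends to arbitrary working priors on the hidden labels, including random fields that do not mix. For Markov working models and bounded means, any gain in likelihood over independence yields a strict gain in risk. The dominance can fail if the emission densities are constrained to be Gaussian location mixtures, even at the global maximum of the likelihood.

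## 1 Introduction

The standard benchmark in compound estimation is an oracle that knows the means but must apply one function to every observation (Robbins, 1951). Tweedie's formula expresses this rule through the marginal density of the data (Efron, 2011). Kernel and likelihood methods approach its risk (Brown and Greenshtein, 2009; Jiang and Zhang, 2009), and sharp rates are now known for independent bounded means (Polyanskiy and Wu, 2021; Chen and Wu, 2026).

When the means are arranged in time or space, one hopes to do better than this oracle. Gang, Mukherjee and Sun (2020) proposed fitting a hidden Markov model (HMM) by a Baum–Welch iteration with a weighted kernel step, and then averaging the state-specific Tweedie rules. In their simulations this beat the independence-based Tweedie estimator in every scenario, while a parametric HMM sometimes did not. Their theory assumes that the HMM is correct and that the iteration starts near the truth and keeps improving. A practitioner can check none of this. The model is at best an approximation, and the algorithm stops at an unknown stationary point of a nonconcave likelihood. Could modelling the dependence then be worse than ignoring it?

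We show that it cannot, apart from a vanishing remainder, when every emission density is updated nonparametrically. The reason is that Stein's identity turns the fixed-point equations of Baum–Welch into the normal equations of a least squares problem for the unknown means. Every fixed point is therefore an orthogonal projection onto a class of rules that contains the compound oracle. The means are arbitrary throughout, and the dependence model is only a working model.

Earlier guarantees under misspecification were obtained in other ways. Greenshtein, Mansura and Ritov (2014) shrink the residuals of a linear filter and show that this improves on the filter. Ignatiadis and Wager (2019) obtain a James–Stein guarantee around an arbitrary regression fit. Xie, Kou and Brown (2012) and Ghosh et al. (2025) minimize Stein's unbiased risk estimate globally, which competes with the best rule in a working family. The latter authors argue that likelihood is the wrong criterion when the prior is misspecified. Our estimator uses neither a risk estimate nor global optimization. In the HMM literature, Yang, Balakrishnan and Wainwright (2017) prove local convergence of Baum–Welch in correctly specified models, and Lehéricy (2018) bounds the Kullback–Leibler error of a global likelihood maximizer in misspecified ones. We know of no earlier comparison between arbitrary fixed points and the compound oracle.

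Section 2 gives the exact risk identity and a counterexample for Gaussian mixture emissions. Section 3 describes the algorithm, Section 4 states its risk properties, and Section 5 discusses extensions and limitations. Proofs are in the Supplement.

## 2 Shrinkage estimation with a working model of dependence

### 2.1 Model and notation

We observe
$$X=\mu+\varepsilon,\qquad \varepsilon\sim N(0,I_n).$$
In this section $\mu$ is either fixed, or random, bounded and independent of $\varepsilon$. From Section 3 on it is fixed. We write $\langle v,w\rangle=n^{-1}\sum_i v_iw_i$ and $\|v\|^2=\langle v,v\rangle$. The risk of $\hat\mu$ is $R(\hat\mu)=\mathbb E\|\hat\mu-\mu\|^2$. The $N(0,h^2)$ density is $\phi_h$, and $\phi=\phi_1$ has distribution function $\Phi$.

A working model $\Lambda=(\Pi,f_1,\dots,f_K)$ consists of a distribution $\Pi$ for labels $\theta\in\{1,\dots,K\}^n$ and positive emission densities $f_k$. It is an HMM when $\Pi$ is a Markov chain. Its likelihood is
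$$q(x)=\sum_\theta \Pi(\theta)\prod_{i=1}^n f_{\theta_i}(x_i).\tag{1}$$
Let $p_{ik}(x)$ be the working posterior probability that $\theta_i=k$, and let $s_k=f_k'/f_k$. The Tweedie rule under dependence is
$$\hat\mu=X+S(X),\qquad S_i(x)=\partial_i\log q(x)=\sum_k p_{ik}(x)s_k(x_i).\tag{2}$$

### 2.2 The oracle under independence

Put $f_*(x)=n^{-1}\sum_i\mathbb E\,\phi(x-\mu_i)$ and $s_*=f_*'/f_*$. The compound oracle and its risk are
$$\tilde\mu_i=X_i+s_*(X_i),\qquad R^*=R(\tilde\mu).$$
For a uniformly random index $J$, Tweedie's formula gives $\tilde\mu_J=\mathbb E(\mu_J\mid X_J)$. Thus $R^*$ is the smallest risk among rules that apply one function to every coordinate.

### 2.3 Fixed points under dependence

The nonparametric Baum–Welch step replaces $f_k$ by the density of the observations weighted by $p_{ik}$. We therefore call $\Lambda$ a *population fixed point* if there are constants $\pi_k\ge0$ such that
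$$\frac1n\sum_i\mathbb E\{p_{ik}(X)w(X_i)\}=\pi_k\int wf_k\quad\text{for all $k$ and all bounded measurable $w$}.\tag{3}$$
The expectation is under the true law of $X$. No condition is placed on $\Pi$.

Call a function *regular* if it is continuously differentiable and both it and its derivative grow at most polynomially. We compare (2) with the rules that keep its weights but use other shrinkage functions:
$$\mu^b_i=X_i+\sum_k p_{ik}(X)b_k(X_i).\tag{4}$$

**Theorem 1.** *Let $\Lambda$ be a population fixed point with regular scores $s_k$. For all regular $b_1,\dots,b_K$,*
$$R(\hat\mu)=R(\mu^b)-\mathbb E\|\hat\mu-\mu^b\|^2.$$
*In particular,*
$$R(\hat\mu)=R^*-\mathbb E\|\hat\mu-\tilde\mu\|^2=1-\mathbb E\|\hat\mu-X\|^2=\frac1n\sum_i\mathbb E\,\partial_i\hat\mu_i.\tag{5}$$

By the first equality in (5), any departure of $\hat\mu$ from the oracle is an improvement. Since $\partial_i\hat\mu_i$ is Tweedie's expression for the posterior variance, the last equality says that the working model reports its own risk correctly on average.

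If the working model is true, its parameter satisfies (3), and (5) gives the full benefit of the dependence. If the means are independent and identically distributed, then $\tilde\mu$ is the Bayes rule and (5) forces $\hat\mu=\tilde\mu$. In that case the fitted densities cancel the effect of $\Pi$, however strongly it couples the labels.

The proof rests on one calculation. We have $p_{ik}\propto c_{ik}(x_{-i})f_k(x_i)$ with weights $c_{ik}$ that do not involve $x_i$. Hence $\partial_ip_{ik}=p_{ik}\{s_k(x_i)-S_i\}$, and for $V_i=\sum_kp_{ik}w_k(x_i)$,
$$\partial_iV_i+S_iV_i=\sum_kp_{ik}\,(w_k'+s_kw_k)(x_i).\tag{6}$$
Under (3), the right side averages to the integral of a derivative.

The densities in (3) need not have the form $g_k*\phi$. It is natural to impose that form and fit the priors $g_k$ by nonparametric maximum likelihood, which Efron (2014) calls $g$-modelling. Doing so can destroy the dominance.

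**Proposition 1.** *Let $n=K=2$. There exist $u>1$, a law for $\mu$ on $\{-1,1,u\}^2$, and a symmetric Markov chain $\Pi$ with positive transition probabilities, with the following property. If $g_1,g_2$ maximize $\mathbb E\log q(X)$ over all priors on $[-u,u]$, where $f_k=g_k*\phi$, then the rule (2) has $R(\hat\mu)>R^*$.*

## 3 A data-driven estimator and its computation

### 3.1 The smoothed Baum–Welch iteration

Let $n\ge3$, fix a bandwidth $h\in[1/n,1]$, and set $\rho=n^{-30}$. As in Benaglia, Chauveau and Hunter (2009) and Gang et al. (2020), densities are updated by weighted kernel estimates. We use this update in every state. In the E step we replace $f_k$ by
$$e_k=\exp(\phi_h*\ell_k),\qquad \ell_k=\log(f_k+\rho).\tag{7}$$
Smoothing on the logarithmic scale goes back to Eggermont and LaRiccia (1995). Levine, Hunter and Chauveau (2011) used it to obtain an ascent algorithm for mixtures. Here it also gives the main smoothing error in (6) a favourable sign.

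From now on, $q$, $p_{ik}$ and $S_i$ are computed with $e_k$ in place of $f_k$, and $s_k=e_k'/e_k=\phi_h*\ell_k'$. Identity (6) remains valid, because it does not require normalized densities.

### 3.2 Added noise

For general label priors we run the iteration on $m\le n^2$ perturbed copies of the data,
$$U^r=X+\alpha Z^r,\qquad r=1,\dots,m,$$
where the $Z^r$ are independent $N(0,I_n)$ vectors, independent of $X$. Gang et al. use such a perturbation to choose the bandwidth, following Brown, Greenshtein and Ritov (2013). We use it to dispense with mixing conditions. For Markov chains it is unnecessary, and we take $\alpha=0$ and $m=1$. We write $\operatorname{Av}$ for the average over $i$ and $r$.

### 3.3 Initialization and the estimator

Let $\mathcal P$ be a family of strictly positive label distributions.

**Algorithm 1.**

1. *Initialization.* Choose any $\Pi\in\mathcal P$. Let each $f_k$ be any convex combination of the kernels $\phi_h(\cdot-U_i^r)$. These choices may depend on the data.
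2. *E step.* Compute the working posterior of $\theta$ given each $U^r$, using (7).
3. *M step.* Set
$$\pi_k=\operatorname{Av}p_{ik}(U^r),\qquad f_k^+=\pi_k^{-1}\operatorname{Av}\{p_{ik}(U^r)\phi_h(\cdot-U_i^r)\}.$$
Choose any $\Pi^+\in\mathcal P$ with $\sum_r\mathbb E_\Lambda[\log\{\Pi^+(\theta)/\Pi(\theta)\}\mid U^r]\ge0$.
4. *Stopping.* If $\sum_k\pi_k\int|f_k^+-f_k|\le h^4$, keep the current parameter, call it $\hat\Lambda$, and report $\hat\mu=X+m^{-1}\sum_rS(U^r)$. Otherwise replace $(\Pi,f_k)$ by $(\Pi^+,f_k^+)$ and return to step 2.

For an HMM, step 2 is the forward–backward recursion, and the usual transition update over $\mathcal P$ is a valid choice in step 3.

### 3.4 Behaviour of the iteration

Let $\mathcal L(\Lambda)=(nm)^{-1}\sum_r\log q(U^r)$.

**Lemma 1.** *Each executed update increases $\mathcal L$ by at least $h^8/5$. Algorithm 1 stops after at most $155h^{-8}\log n$ updates.*

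## 4 Risk properties of the estimator

We write $a\lesssim b$ if $a\le C(\log n)^Cb$ for an absolute constant $C$. The means enter the remainder terms only through
$$N=\#\{j\in\mathbb Z:\ [j,j+1)\text{ contains some }\mu_i\}.$$
Let $\mathcal B$ be the class of $C^2$ functions $\beta$ with $|\beta|,|\beta'|,|\beta''|\le B:=c_0(\log n)^{3/2}$. The absolute constant $c_0$ is chosen so that $\mathcal B$ always contains the regularized oracle score $\beta_*=f_*'/(f_*+\rho)$. This is possible by (S1) in the Supplement.

The next lemma is the sample counterpart of the fixed-point equation. It holds for every data set and needs no smoothness of the fitted densities beyond that of the kernel.

**Lemma 2.** *At $\hat\Lambda$, for any $\beta_1,\dots,\beta_K\in\mathcal B$ and $w_k=s_k-\phi_h*\beta_k$,*
$$\operatorname{Av}\sum_kp_{ik}(U^r)(w_k'+s_kw_k)(U_i^r)\lesssim h^2.$$

We first treat hidden Markov working models. The following assumption restricts only the algorithm.

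**Assumption A1.** The members of $\mathcal P$ are homogeneous Markov chains with uniform initial law and all transition probabilities at least $\kappa\ge1/n$. Also $\alpha=0$ and $m=1$.

**Theorem 2.** *Under Assumption A1, put*
$$\delta_n=h^2+\frac1{\kappa h^2}\sqrt{\frac{K^2+KN/h}{n}}.$$
*For every $\mu\in\mathbb R^n$ and every initialization,*
$$R(\hat\mu)+\mathbb E\|\hat\mu-\tilde\mu\|^2-R^*\lesssim\delta_n.\tag{8}$$
*Moreover, with $\mu^\beta$ defined by (4) using the fitted weights,*
$$\mathbb E\sup_{\beta\in\mathcal B^K}\left\{\|\hat\mu-\mu\|^2+\|\hat\mu-\mu^\beta\|^2-\|\mu^\beta-\mu\|^2\right\}\lesssim\delta_n.\tag{9}$$

**Remark.** For fixed $K$ and $\kappa$, the choice $h=(N/n)^{1/9}$ gives $\delta_n=O\{(N/n)^{2/9}\}$. If $n^{-1}\sum_i|\mu_i|^p$ is bounded for some $p>0$, then $N=O(n^{1/(1+p)})$. The single choice $h=\exp(-\sqrt{\log n})$ then makes the remainder vanish, whatever the value of $p$. Very heavy tails are thus allowed.

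Spatial models can have phase transitions, and their posteriors need not forget distant observations. The next theorem requires only that the family being fitted is not too large.

**Assumption A2.** The family $\mathcal P$ can be partitioned into at most $e^d$ sets, within each of which $\max_\theta|\log\Pi(\theta)-\log\Pi'(\theta)|\le n^{-10}$. Also $\alpha=h$.

Any single positive prior has $d=0$. An Ising or Potts family on any graph, with a fixed number of parameters in $[-n,n]$, has $d=O(\log n)$.

**Theorem 3.** *Under Assumption A2, put $H=d+KN/h$. For every $\mu\in\mathbb R^n$, every initialization and every $\eta\in(0,1]$,*
$$R(\hat\mu)+(1-\eta)\mathbb E\|\hat\mu-\tilde\mu\|^2-R^*\lesssim\frac1\eta\left(h^2+\frac{H}{nh^2}\right)+\frac1{h^2}\sqrt{\frac Hm}.$$

For fixed $K$ and $\eta$, with $d=O(\log n)$, $m=n^2$ and $h=(N/n)^{1/5}$, the remainder is $(N/n)^{2/5}$ up to logarithms.

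Some starting points give no gain. For example, the iteration may start from an independence model and stay there. The last theorem shows that a start whose likelihood exceeds that of independence by a fixed margin gives a strict gain.

**Assumption A3.** We have $\max_i|\mu_i|\le M$ and $h=n^{-\gamma}$, where $K$, $\kappa$, $M$ and $\gamma\in(0,1/5)$ are fixed.

The largest expected log-likelihood per observation among i.i.d. models is $\int f_*\log f_*$. Let $\Delta$ be $\mathbb E\mathcal L(\hat\Lambda)-\int f_*\log f_*$, truncated to $[0,1]$. By Lemma 1, $\Delta$ is at least the corresponding margin of the initial value.

**Theorem 4.** *Suppose Assumptions A1 and A3 hold. All $o(1)$ terms below are uniform in $\mu$ and in the initialization.*

*(a) There is $c=c(\kappa,M)>0$ such that*
$$R(\hat\mu)\le R^*-c\,\Delta^{2+4M^2/\kappa}+o(1).$$

*(b) Let $K=2$, $|t|\le M$ and $\kappa\le\Phi(-2M)$, and let $\mathcal P$ contain all chains allowed by A1. Set $\theta_i^0=1+\mathbf 1\{X_i>t\}$. Initialize with the kernel density estimates of the two classes and with a maximizer of $\Pi(\theta^0)$. The density of an empty class may be any permitted one. Then*
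$$\Delta\ge I_t(\mu)-o(1),$$
*where $I_t(\mu)$ is the mutual information of $\theta_J^0$ and $\theta_{J+1}^0$ for $J$ uniform on $\{1,\dots,n-1\}$.*

Consider the two-state model of Gang et al. with bounded priors, a chain that is not independent, and a threshold $t$ at which the two emission distribution functions differ. The exceedance indicators then have nonzero lag-one covariance. By the ergodic theorem, $I_t(\mu)$ converges almost surely to a positive constant. Starting from thresholded data therefore beats the independence oracle by a fixed amount, with no assumption that the start is near the truth.

## 5 Discussion

Theorem 1 uses the working model only through (6). It therefore holds for any measurable weights $c_{ik}(x_{-i})\ge0$ with positive sum over $k$, with $S_i$ defined by the sum in (2). Such weights could come from a classifier that sees covariates and the other observations.

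The identity also tolerates a wrong noise variance. If the true variance is $\sigma^2$, the same proof gives
$$R(X+\tau S)=\sigma^2-\tau(2\sigma^2-\tau)\left\{\int s_*^2f_*+\mathbb E\|S-s_*(X)\|^2\right\},$$
where $f_*$ is the average marginal density. For any assumed variance $\tau\in(0,2\sigma^2)$, a regular fixed point is thus at least as good as the independence rule with the same $\tau$.

Several questions remain. The finite-sample proofs use the smoothing (7) and nonparametric updates in all states, so they do not cover the original algorithm of Gang et al. The remainder rates may not be optimal. We do not claim that the iteration finds the best rule in the working family. Finally, Theorem 3 assumes an exact E step, which can be expensive for a general random field.

## Supplement

We use two standard facts. Stein's identity (Stein, 1981) gives $\mathbb E\,\varepsilon_iF(X)=\mathbb E\,\partial_iF(X)$ when $F$ is $C^1$ in $x_i$ and both $F$ and $\partial_iF$ grow at most polynomially. McDiarmid's inequality (McDiarmid, 1989) concerns a function $F$ of $n$ independent variables that changes by at most $c$ when one variable is changed. It gives $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2nc^2/8}$. The expected maximum of $|F-\mathbb EF|$ over $Q$ such functions is therefore at most $c\sqrt{n\log(2Q)}$.

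### Proof of Theorem 1

Let $w_1,\dots,w_K$ be regular and put $V_i=\sum_kp_{ik}w_k(x_i)$. Summing (3) over $k$ gives $\sum_k\pi_kf_k=f_*$. Hence $\pi_kf_k$ has all moments, and (3) extends to functions of polynomial growth. By Stein's identity, (6) and (3),
$$\mathbb E\langle\hat\mu-\mu,V\rangle=\frac1n\sum_i\mathbb E(\partial_iV_i+S_iV_i)=\sum_k\pi_k\int(f_kw_k)'=0.$$
Taking $w_k=s_k-b_k$ gives $V=\hat\mu-\mu^b$, and the first claim follows by expanding a square. The choices $b_k=s_*$ and $b_k=0$ give the first two equalities in (5). Taking $V=S$ gives $n^{-1}\sum_i\mathbb E\,\partial_iS_i=-\mathbb E\|S\|^2$, which is the third. ∎

### Proof of Proposition 1

For $0<\xi<1/4$ put
$$G=\tfrac12\delta_{-1}+(\tfrac12-\xi)\delta_1+\xi\delta_u,\qquad \nu=\delta_u-\delta_1.$$
Let $\mu$ have law $\frac12(G+\xi\nu)^{\otimes2}+\frac12(G-\xi\nu)^{\otimes2}$. Then $f_*=G*\phi$. With $w=(\nu*\phi)/f_*$, the density of $X$ is
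$$f_*(x_1)f_*(x_2)\{1+\xi^2w(x_1)w(x_2)\}.$$
Write $[a,b]=\int abf_*$, so that $[w,1]=0$.

Let $\Pi$ have uniform marginals and $\Pi(\theta_1=\theta_2)=(1+\lambda)/2$. Write $g_1=F+D$ and $g_2=F-D$, where $|D|\le F$ and $D$ has total mass zero. Put $\bar f=F*\phi$ and $a=(D*\phi)/\bar f$. Then $|a|\le1$, $|a'|\le u$, and
$$q(x)=\bar f(x_1)\bar f(x_2)\{1+\lambda a(x_1)a(x_2)\}.$$
Consequently, uniformly in $g_1,g_2$,
$$\mathbb E\log q(X)=2\int f_*\log\bar f+\lambda\{[a,1]^2+\xi^2[a,w]^2\}+O(\lambda^2).$$

Maximizers exist by weak compactness. Let $\lambda\downarrow0$ and take any weak limit $(F,D)$ of maximizers. Along such a sequence $a$ and $a'$ converge pointwise and boundedly. The first term in the last display forces $F=G$, so $[a,1]=0$ in the limit. Comparison with the candidates $(G,D')$ then shows that $D$ maximizes $|[a,w]|$ subject to $F=G$.

The true posterior mean of $\mu_1$ exceeds $\tilde\mu_1$ by $\xi^2w'(x_1)w(x_2)/\{1+\xi^2w(x_1)w(x_2)\}$. By symmetry of the two coordinates,
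$$R(\hat\mu)-R^*=\mathbb E\{S_1-s_*(X_1)\}^2-2\xi^2\iint\{S_1(x)-s_*(x_1)\}w'(x_1)w(x_2)f_*(x_1)f_*(x_2)\,dx.$$
Here $S_1=(\bar f'/\bar f)(x_1)+\lambda a'(x_1)a(x_2)+O(\lambda^2)$. Functions of $x_1$ alone contribute nothing to the integral, since $[w,1]=0$. Thus
$$R(\hat\mu)-R^*\ge-2\lambda\xi^2[a',w'][a,w]-O(\lambda^2).$$
It suffices to choose $u$ and $\xi$ so that $[a',w'][a,w]<0$ for every maximizing $D$ with $F=G$.

Let $\xi\downarrow0$. The limits of feasible $D$ are exactly $\frac t2(\delta_1-\delta_{-1})$ with $|t|\le1$. Along such a sequence $a\to t\tanh$ and $x+s_*(x)\to\tanh x$. With $Z\sim N(0,1)$, bounded convergence gives
$$[a,w]\to t\,\mathbb E\{\tanh(u+Z)-\tanh(1+Z)\},\qquad [a',w']\to t\{j(u)-j(1)\},$$
where $j(v)=\mathbb E[\{v-\tanh(v+Z)\}\operatorname{sech}^2(v+Z)]$. The expectation in the first limit is positive, so limits of maximizers have $|t|=1$. Also $j(1)>0$, while $|j(u)|\le4(u+1)e^{2-2u}$. Choose $u$ with $j(u)<j(1)$, then $\xi$ small, and then $\lambda$ small. ∎

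### Proof of Lemma 1

We first record some bounds that are used throughout. Put $L=\log n$. If $f$ is a convex combination of at most $n^3$ translates of $\phi_h$, then
$$\sqrt\rho\int\sqrt f\le n^{-12},\qquad -30L\le\log(f+\rho)\le L,\qquad |f^{(j)}|\le C(\sqrt L/h)^j(f+\rho)\quad(j\le3).\tag{S1}$$
The first bound follows from $\int\sqrt f\le n^{3/2}\int\sqrt{\phi_h}\le3n^{3/2}$, and the second from $f\le\phi_h(0)$. It suffices to check the third for $f=\phi_h$, where it follows by treating $|y|\le10h\sqrt L$ and $|y|>10h\sqrt L$ separately. With $h=1$, these bounds apply to $f_*$.

By the definition of $f_k^+$, every bounded $v$ satisfies
$$\operatorname{Av}\{p_{ik}(U^r)(\phi_h*v)(U_i^r)\}=\pi_k\int f_k^+v.\tag{S2}$$
Jensen's inequality under the working posterior, the condition on $\Pi^+$, and (S2) give
$$\mathcal L(\Lambda^+)-\mathcal L(\Lambda)\ge\sum_k\pi_k\int f_k^+\log\frac{f_k^++\rho}{f_k+\rho}.$$
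Drop $\rho$ from the numerator and use $\log t\ge2(1-t^{-1/2})$. Each integral is then at least
$$2-2\int\sqrt{f_k^+f_k}-2\sqrt\rho\int\sqrt{f_k^+}\ \ge\ \frac14\Big(\int|f_k^+-f_k|\Big)^2-2n^{-12}.$$
If the algorithm does not stop, convexity shows that the increment is at least $h^8/4-2n^{-12}\ge h^8/5$. By (S1), $\mathcal L$ lies in $[-30L,L]$, which bounds the number of updates. ∎

### Proof of Lemma 2

Put $v_k=\ell_k'-\beta_k$, so that $w_k=\phi_h*v_k$. For $Y\sim N(x,h^2)$,
$$(w_k'+s_kw_k)(x)=\mathbb E(v_k'+\ell_k'v_k)(Y)-\operatorname{Cov}\{\ell_k'(Y),v_k(Y)\}.$$
The covariance term satisfies
$$-\operatorname{Cov}(\ell_k',v_k)=-\operatorname{Var}\ell_k'+\operatorname{Cov}(\ell_k',\beta_k)\le\tfrac14\operatorname{Var}\beta_k\le\tfrac14B^2h^2.$$
By (S2), the quantity in the lemma is therefore at most
$$\sum_k\pi_k\int f_k^+(v_k'+\ell_k'v_k)+\tfrac14B^2h^2.$$
By (S1), $|v_k'|+|\ell_k'v_k|\lesssim h^{-2}$. The stopping rule thus lets us replace $f_k^+$ by $f_k$ at a cost $\lesssim h^2$. Finally, $f_k'=(f_k+\rho)\ell_k'$, and two integrations by parts give
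$$\int f_k(v_k'+\ell_k'v_k)=-\rho\int\ell_k'v_k=\rho\int v_k'\log(1+f_k/\rho).$$
Since $\log(1+t)\le\sqrt t$, (S1) shows that this is $\lesssim h^{-2}n^{-12}\le h^2$. ∎

### Preparations for Theorems 2–4

*A basic inequality.* Let $\mathcal G=\{\phi_h*v:\sup|v|\le A\}$ with $A=30L+B$. Let $\Omega$ consist of all $\omega=(\Pi,(\log e_k),(b_k))$ with $\Pi\in\mathcal P$ and all $\log e_k,b_k\in\mathcal G$. For $\omega\in\Omega$ put $T_i=\sum_kp_{ik}b_k(x_i)$, $V=S-T$ and
$$\Xi(\omega)=\operatorname{Av}\{\varepsilon_iV_i(U^r)-\partial_iV_i(U^r)\}.$$
The fitted model together with $b_k=\phi_h*\beta_k$, $\beta_k\in\mathcal B$, belongs to $\Omega$. For this $\omega$, identity (6) and Lemma 2 give
$$\operatorname{Av}\{(\varepsilon_i+S_i)^2+V_i^2-(\varepsilon_i+T_i)^2\}=2\operatorname{Av}\{(\varepsilon_i+S_i)V_i\}\le2\Xi(\omega)+CL^Ch^2.\tag{S3}$$
We bound $\Xi$ uniformly over $\Omega$, so it does not matter how the fit depends on the data.

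*A finite net.* For $g=\phi_h*v\in\mathcal G$ we have $g^{(j)}(x)=h^{-j}\mathbb E\{\mathrm{He}_j(Z)v(x+hZ)\}$, where $\mathrm{He}_j$ is the Hermite polynomial. Hence $|g^{(j)}|\le Ah^{-j}\sqrt{j!}$. With (6), this gives, everywhere and for all $\omega$,
$$|S_i|+|V_i|\lesssim h^{-1},\qquad|\partial_iV_i|\lesssim h^{-2}.\tag{S4}$$

Let $\mathcal X$ be the set of points within $20\sqrt L$ of some $\mu_i$. It is covered by $\lesssim N/h$ intervals $[x_0-h,x_0+h]$. On each, the $j$th Taylor coefficient of $t\mapsto g(x_0+ht)$ is at most $A/\sqrt{j!}$ in absolute value. Keeping $CL$ coefficients and rounding them to precision $n^{-C}$ determines $g,g',g''$ on $\mathcal X$ to within $n^{-10}$. Under A1, rounding the logarithms of the transition probabilities gives a partition as in A2 with $d\lesssim K^2$.

Choose one member of $\Omega$ from each resulting cell. This gives a set $\Omega_0$ with $\log|\Omega_0|\lesssim H=d+KN/h$. For $x\in\mathcal X^n$, two members of one cell have posterior probabilities within a factor $\exp\{2(n+1)n^{-10}\}$. Their values of $n^{-1}\log q$, $S_i$, $V_i$ and $\partial_iV_i$ therefore differ by $\lesssim n^{-7}$. Also $\mathbb P(U^r\notin\mathcal X^n)\le2n^{-99}$. By (S4) and Cauchy–Schwarz, replacing $\Omega$ by $\Omega_0$ changes each expected supremum below by $\lesssim n^{-5}$.

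*The regularized oracle.* Since $s_*(X_J)=-\mathbb E(\varepsilon_J\mid X_J)$, we have $\int s_*^4f_*\le3$. Cauchy–Schwarz, the inequality $f_*\rho/(f_*+\rho)\le\sqrt{\rho f_*}$, and (S1) give
$$\mathbb E\|\beta_*(X)-s_*(X)\|^2=\int s_*^2\Big(\frac{\rho}{f_*+\rho}\Big)^2f_*\le2n^{-6}.\tag{S5}$$

### Proof of Theorem 2

We use the usual forgetting argument (see Cappé, Moulines and Rydén, 2005). Given $x$, the working posterior is a Markov chain in both time directions. Moving away from a position $j$, its transition probabilities from $k$ to $l$ have the form $a_{kl}z_l/\sum_{l'}a_{kl'}z_{l'}$ or $a_{lk}z_l/\sum_{l'}a_{l'k}z_{l'}$. Here $(a_{kl})$ is the prior transition matrix, and the positive numbers $z_l$ depend on neither $k$ nor $x_j$. Each such probability is at least $\kappa z_l/\sum_{l'}z_{l'}$, so each step contracts total variation by the factor $1-\kappa$. Hence, if $x$ and $x'$ differ only at $j$,
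$$\sum_k|p_{ik}(x)-p_{ik}(x')|\le2(1-\kappa)^{|i-j|}.\tag{S6}$$

For fixed $\omega$, Stein's identity gives $\mathbb E\,\Xi(\omega)=0$. Clip each $\varepsilon_i$ to $[-20\sqrt L,20\sqrt L]$. By (S4), the expected supremum of the resulting change in $\Xi$ is $\lesssim n^{-5}$. By (6), the $i$th summand of $\Xi$ is a function of $\varepsilon_i$ and $(p_{ik})_k$. After clipping, both its size and its $\ell_1$-Lipschitz constant in $(p_{ik})_k$ are $\lesssim h^{-2}$. By (S6), changing one noise coordinate therefore changes $\Xi$ by $\lesssim(n\kappa h^2)^{-1}$. McDiarmid's inequality on $\Omega_0$ gives
$$\mathbb E\sup_\Omega|\Xi|\lesssim\frac1{\kappa h^2}\sqrt{\frac Hn}.\tag{S7}$$

Together, (S3) and (S7) give $\mathbb E\sup_\beta\langle\varepsilon+S,V\rangle\lesssim\delta_n$. Taking $\beta=0$ in (S3) also gives $\mathbb E\|\varepsilon+S\|^2\lesssim1+\delta_n$. The expression in braces in (9) equals
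$$2\langle\varepsilon+S,\hat\mu-\mu^\beta\rangle=2\langle\varepsilon+S,V\rangle+2\langle\varepsilon+S,X+T-\mu^\beta\rangle.$$
Since $|\phi_h*\beta_k-\beta_k|\le Bh^2/2$, the last term is at most $Bh^2\|\varepsilon+S\|$. Its expectation is $\lesssim\delta_n$, which proves (9).

Now take every $\beta_k=\beta_*$. By (S5), replacing $\mu^\beta$ by $\tilde\mu$ in the inner product on the left changes its expectation by $\lesssim n^{-3}(1+\delta_n)^{1/2}\lesssim\delta_n$. This proves (8). ∎

### Proof of Theorem 3

Put $W^r=\varepsilon-Z^r/h$ and write $\Xi=\Xi_1+\Xi_2$, where
$$\Xi_1=\frac1m\sum_r\langle W^r,V(U^r)\rangle,\qquad\Xi_2=\operatorname{Av}\{h^{-1}Z_i^rV_i(U^r)-\partial_iV_i(U^r)\}.$$

The vector $W^r$ is independent of $U^r$ and has law $N(0,\sigma_W^2I_n)$ with $\sigma_W^2=1+h^{-2}$. For $t=n\eta/(2\sigma_W^2)$ and each fixed $\omega$,
$$\mathbb E\left[\exp\{2t\langle W^r,V(U^r)\rangle-t\eta\|V(U^r)\|^2\}\,\middle|\,U^r\right]=1.$$
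Sum over $\Omega_0$, apply Jensen's inequality to the logarithm, and average over $r$. This gives
$$\mathbb E\sup_\Omega\{2\Xi_1-\eta\operatorname{Av}V_i^2\}\lesssim\frac{H}{\eta nh^2}.$$

Given $X$, the quantity $\Xi_2(\omega)$ is an average of $m$ independent variables. They have mean zero, by Stein's identity applied to $Z^r$. By (S4), the $r$th is bounded in absolute value by $CL^Ch^{-2}(1+\|Z^r\|)$, so its sub-Gaussian norm is $\lesssim h^{-2}$. Hence
$$\mathbb E\sup_\Omega|\Xi_2|\lesssim h^{-2}\sqrt{H/m}.$$

Apply (S3) with every $\beta_k=\beta_*$, and put $\Gamma_{ir}=(\phi_h*\beta_*)(U_i^r)-s_*(X_i)$. The Lipschitz bound on $\beta_*$ and (S5) give $\mathbb E\operatorname{Av}\Gamma_{ir}^2\lesssim h^2$. For a uniform index $J$, the variable $\tilde\mu_J-\mu_J$ has conditional mean zero given $(X_J,Z_J^r)$. Therefore
$$\mathbb E\operatorname{Av}(\varepsilon_i+T_i)^2=R^*+\mathbb E\operatorname{Av}\Gamma_{ir}^2.$$
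By convexity, $\|\hat\mu-\mu\|^2\le\operatorname{Av}(\varepsilon_i+S_i)^2$. Combining these bounds,
$$R(\hat\mu)+(1-\eta)\mathbb E\operatorname{Av}V_i^2-R^*\lesssim h^2+\frac H{\eta nh^2}+h^{-2}\sqrt{H/m}.$$
Finally, $\hat\mu_i-\tilde\mu_i=m^{-1}\sum_r\{V_i(U^r)+\Gamma_{ir}\}$, so
$$(1-\eta)\|\hat\mu-\tilde\mu\|^2\le\operatorname{Av}V_i^2+\eta^{-1}\operatorname{Av}\Gamma_{ir}^2.$$
Use the last two displays with $\eta/2$ in place of $\eta$, and note that $(1-\eta/2)^2\ge1-\eta$. ∎

### Proof of Theorem 4

*Part (a).* Here $C\ge1$ may depend on $\kappa$ and $M$. Fix a nonrandom $\Lambda$ of the form used by the algorithm, and put $\psi=\log q$. Define
$$\bar\Delta(\Lambda)=\frac1n\mathbb E\psi(X)-\int f_*\log f_*,\qquad Q(\Lambda)=\mathbb E\|S(X)-s_*(X)\|^2.$$
We claim that for every integer $u\ge0$,
$$\bar\Delta(\Lambda)\le\frac2n+C(1-\kappa)^u+Ce^{2M^2u}\sqrt{Q(\Lambda)}.\tag{S8}$$

Let $Y$ be independent of $X$, with independent coordinates of density $f_*$. By Jensen's inequality,
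$$e_k\le\phi_h*f_k+\rho\le(\phi_h*f_k+f_*/n)(1+n\rho/f_*).$$
The first factor on the right has integral $1+1/n$. Jensen's inequality again, together with (S1), gives
$$\mathbb E\psi(Y)-n\int f_*\log f_*\le n\log(1+1/n)+n\sqrt{n\rho}\int\sqrt{f_*}\le2.$$

We pass from $Y$ to $X$ one coordinate at a time. Let $X^{(i)}=(X_1,\dots,X_i,Y_{i+1},\dots,Y_n)$ and
$$D_i(x)=\int\{\psi(y,x_{-i})-\log f_*(y)\}\{\phi(y-\mu_i)-f_*(y)\}\,dy.$$
The terms containing $\log f_*$ cancel on summing over $i$, so
$$\mathbb E\psi(X)-\mathbb E\psi(Y)=\sum_i\mathbb ED_i(X^{(i)}).$$
We need two properties of $D_i$.

First, let $F_*$ be the distribution function of $f_*$. Integration by parts gives
$$D_i(x)=\int\{S_i(y,x_{-i})-s_*(y)\}\{F_*(y)-\Phi(y-\mu_i)\}\,dy.$$
The second factor is at most $\Phi(M-|y|)$ in absolute value. Cauchy–Schwarz with weight $\phi(y-\mu_i)$ yields
$$\mathbb ED_i(X)^2\le C\,\mathbb E\{S_i(X)-s_*(X_i)\}^2.$$

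Second, up to a term free of $y$, which does not affect $D_i$, we have $\psi(y,x_{-i})=\log\sum_kc_{ik}e_k(y)$. Here $c_{ik}$ is the working posterior probability that $\theta_i=k$ when observation $i$ is omitted. Every forward predictive probability is at least $\kappa$, and so is the ratio of any two backward variables. Hence $c_{ik}\ge\kappa^2$. The proof of (S6) applies to $c_{ik}$ as well. It follows that changing all coordinates after position $i+u$ changes $D_i$ by at most $C(1-\kappa)^u$.

At this cost we may replace $X^{(i)}$ by the vector that uses $Y$ only in positions $i+1,\dots,i+u$ and uses $X$ elsewhere. Since $\int f_*^2/\phi(\cdot-\mu_j)\le e^{4M^2}$, the likelihood ratio of this vector with respect to $X$ has second moment at most $e^{4M^2u}$. Thus
$$\mathbb ED_i(X^{(i)})\le C(1-\kappa)^u+e^{2M^2u}\{\mathbb ED_i(X)^2\}^{1/2}.$$
Averaging over $i$ proves (S8).

The argument for (S7) also applies to the centred versions of $n^{-1}\psi(X)$ and $\|S(X)-\beta_*(X)\|^2$, because both have bounded differences $\lesssim(n\kappa h^2)^{-1}$. Under A3 the resulting bound is $o(1)$. With (S5), we obtain
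$$\mathbb E\bar\Delta(\hat\Lambda)=\mathbb E\mathcal L(\hat\Lambda)-\int f_*\log f_*+o(1),\qquad\mathbb EQ(\hat\Lambda)=\mathbb E\|\hat\mu-\tilde\mu\|^2+o(1).$$

Let $\delta$ be $\mathbb E\bar\Delta(\hat\Lambda)-2/n$ truncated to $[0,1]$, so that $\delta=\Delta+o(1)$. If $\delta>0$, evaluate (S8) at $\hat\Lambda$ with $u=\lceil\kappa^{-1}\log(2C/\delta)\rceil$ and take expectations. This gives
$$\mathbb EQ(\hat\Lambda)\ge c\,\delta^{2+4M^2/\kappa},$$
which also holds trivially when $\delta=0$. Part (a) now follows from (8).

*Part (b).* Let $\Lambda^0$ be the initial value, and let $\hat\pi_k$ be the proportion of labels $\theta_i^0$ equal to $k$. Keeping only the term $\theta=\theta^0$ in the likelihood gives
$$\mathcal L(\Lambda^0)\ge\frac1n\log\Pi^0(\theta^0)+\sum_k\hat\pi_k\int f_k^0\log f_k^0.$$

The conditional probabilities of $\theta^0_{J+1}$ given $\theta_J^0$ are all at least $\Phi(-2M)$, so they define a member of $\mathcal P$. Since $\Pi^0$ is a maximizer, the first term has expectation at least $-\operatorname{Ent}(\theta_{J+1}^0\mid\theta_J^0)-o(1)$, where $\operatorname{Ent}$ denotes Shannon entropy.

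For the second term, let $A_1=(-\infty,t]$, $A_2=(t,\infty)$ and $\bar\pi_k=\int_{A_k}f_*$. Define the densities
$$\chi_k=\frac{(\mathbf 1_{A_k}+h)f_*}{\bar\pi_k+h}.$$
Since $\int f_k^0\log f_k^0\ge\int f_k^0\log\chi_k$, the second term has expectation at least
$$\frac1n\sum_i\mathbb E\log\chi_{\theta_i^0}(X_i+hZ),$$
where $Z$ is an independent standard normal variable. Adding $hZ$ crosses $t$ with probability $O(h)$, and $(\log f_*)''\ge-1$. The last display is therefore at least
$$\int f_*\log f_*-\sum_k\bar\pi_k\log\bar\pi_k-O\{h\log(1/h)\}.$$
The law of $\theta_{J+1}^0$ differs from $(\bar\pi_k)$ by $O(1/n)$. Adding the two bounds gives
$$\mathbb E\mathcal L(\Lambda^0)\ge\int f_*\log f_*+I_t(\mu)-o(1).$$
Since $\mathcal L(\hat\Lambda)\ge\mathcal L(\Lambda^0)$ by Lemma 1, and $I_t(\mu)\le\log2<1$, part (b) follows. ∎
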